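# The Optimal Depth–Width Trade-off for Approximating Self-Attention with a Virtual Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Hy, Yu and Wang (2023) showed that a message passing neural network with a virtual node (MPNN + VN) can approximate a softmax self-attention layer on $n$ nodes with features in $\mathbb R^d$. Their networks have width $O(n^d)$, or else depth $O(n)$ under a separability assumption. We determine the optimal width at every fixed depth and accuracy on large graphs, with no separability assumption. If the attention scores are bounded by $\beta$, the optimal width at depth $k+1$ is

$$\Theta(\beta^{\alpha_k}),\qquad \alpha_k=\frac{1}{2\,(d^{-1}+d^{-2}+\dots+d^{-k})}.$$

One network attains the upper bound on graphs of all sizes. The lower bound holds for every $n\ge e^{3\beta}$, even if the network is designed for that $n$. The exponents decrease strictly from $d/2$ towards $(d-1)/2$. Each added layer therefore saves a polynomial factor in width, and three layers need polynomially fewer pooled features than any linear attention.

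## 1 Introduction

Message passing neural networks (MPNN; Gilmer et al., 2017) exchange information along edges, while graph transformers (GT) let all pairs of nodes interact through self-attention. A virtual node (VN) gives an MPNN a cheaper form of global communication: it pools one vector from the graph and returns it to every node.

Cai et al. (2023) proved that this suffices to approximate a self-attention layer. Their Theorem 5.5 uses constant depth and width $O(n^d)$. Their Theorem 6.3 uses constant width and depth $O(n)$, and assumes that attention can single out each node. Injective multiset encodings have since reduced the first bound to $O(nd)$ (Amir et al., 2023; Dym & Gortler, 2025).

These constructions transmit the entire input, so their size grows with $n$ even at modest accuracy. Linear attention avoids this growth, but it pools only once. We ask *what a prescribed accuracy costs on large graphs, and whether pooling several times is cheaper than pooling once.*

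The governing parameter is the bound $\beta$ on the attention scores, which the assumptions of Cai et al. already provide. Table 1 summarizes the results.

| | Depth | Width | Note |
|---|---|---|---|
| Cai et al., Thm. 5.5 | $O(1)$ | $O(n^d)$ | fixed $n$ |
| Cai et al., Thm. 6.3 | $O(n)$ | $O(1)$ | fixed $n$, separable features |
| via Amir et al.; Dym & Gortler | $O(1)$ | $O(nd)$ | fixed $n$ |
| Proposition 4.2 | $2$ | $O(\beta^{d/2})$ | linear attention, all $n$ |
| **Theorem 5.3** | $k+1$ | $O(\beta^{\alpha_k})$ | one network for all $n$ |
| **Theorem 6.4** | $k+1$ | $\Omega(\beta^{\alpha_k})$ | every $n\ge e^{3\beta}$ |

*Table 1: Approximating full self-attention by MPNN + VN. The dimension $d$, the number $k$ and the error are fixed.*

- We construct networks of depth $k+1$ and width $O(\beta^{\alpha_k})$, with every component independent of $n$. For $d=2$ the widths are $\beta,\ \beta^{2/3},\ \beta^{4/7},\dots$. For $d=1$ they are $\beta^{1/(2k)}$.
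- We prove a matching lower bound for every $d$ and $k$, with no logarithmic loss. It allows arbitrary continuous message and update functions.
- Depth and width are consequently not interchangeable. At fixed depth, even their product drops by a power of $\beta$ when one layer is added.

## 2 Related Work

**Virtual nodes and attention.** The closest work is Cai et al. (2023), whose model we use. Rosenbluth et al. (2024) study approximation by a single network on all graph sizes. They observe that the simulation of linear attention is uniform in this sense. They also give a graph transformer with a sum readout that MPNN + VN cannot approximate uniformly. A sum readout can multiply node errors by $n$, so this is consistent with our node-level bounds.

**Deep learning on sets.** The width $O(n^d)$ comes from Segol & Lipman (2020). For invariant functions, $2nd+1$ pooled features suffice (Amir et al., 2023; Dym & Gortler, 2025) and $d(n-1)$ are necessary (Syed et al., 2026). Those results fix $n$ and let the error tend to zero. We fix the error and let $n$ grow.

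**Efficient attention.** Linear attention uses a fixed feature map (Katharopoulos et al., 2020; Choromanski et al., 2021), as does the polynomial method of Alman & Song (2023). Other work studies running time at arbitrary temperature (Gupta et al., 2025; Huang & Chen, 2026), coresets (Liberty et al., 2026) and streaming space (Chen et al., 2026). We know of no earlier trade-off for attention between the number of poolings and their width.

**Sources of the techniques.** The Gaussian identity in Section 4 is that of Choromanski et al. (2021). Our cells are a functional form of Macbeath regions (see Bárány & Larman, 1988). Counting them through primal and dual volumes follows Arya et al. (2012), and the change of variables in Appendix A.2 is an idea of Klartag (2006). Adversaries against adaptive linear measurements are classical (Sikorski, 1982). Appendix B also uses a log-determinant potential as in Barthe (1998), the sampling argument of Gärtner & Welzl (2001), and a quantitative form of the fact that sums of non-flat connected sets have interior (Banakh et al., 2019).

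## 3 Preliminaries

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal P$ be the space of probability measures on $B$, which is compact in the weak topology. We write $|\cdot|$ for Euclidean norm, volume or cardinality. Constants, including those in $\lesssim$, may depend on $d$, $k$ and the error $\varepsilon\in(0,1)$. They never depend on $n$ or $\beta$.

**Definition 3.1** (attention). For $\mu\in\mathcal P$ put

$$F_\mu(\theta)=\log\int e^{\theta\cdot x}\,d\mu(x),\qquad G_\mu=\nabla F_\mu .$$

Thus $G_\mu(\theta)$ is the mean of the *tilt* $e^{\theta\cdot x-F_\mu(\theta)}d\mu(x)$. The self-attention layer with matrices $A,V$ is

$$L(X)_i=V\,G_{\mu_X}(Ax_i),$$

where $\mu_X$ is the empirical measure of $X=(x_1,\dots,x_n)$.

### 3.1 MPNN Layer

**Definition 3.2** (simplified MPNN + VN; Cai et al., 2023). Start from $x_i^{(0)}=x_i$ and a constant VN state $s^{(0)}$. Layer $j$ computes

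$$s^{(j)}=\gamma^{(j)}_{\rm vn}\Big(s^{(j-1)},\ \frac1n\sum_i\phi^{(j)}\big(s^{(j-1)},x_i^{(j-1)}\big)\Big),\qquad x_i^{(j)}=\gamma^{(j)}_{\rm gn}\big(x_i^{(j-1)},s^{(j-1)}\big),$$

with all functions continuous. The *depth* is the number of layers. The *width* is the largest dimension of a state or message. The *error* on $X$ is the largest distance between a final node state and the corresponding $L(X)_i$.

The output at depth $k+1$ depends on $k$ poolings. As in Theorem 6.3 of Cai et al., hidden units of the MLPs that implement these functions do not count towards width.

The layer ignores graph edges, so our upper bounds hold on every graph. Our lower bounds also apply to networks that use edges, by taking the edgeless graph. They cover sum pooling, since $n$ is fixed there. They also cover attention pooling by the VN, which is a quotient of two means.

### 3.2 Assumptions

We keep only the two boundedness assumptions of Cai et al., in normalized form.

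**AS1.** Every $x_i$ lies in $B$.

**AS2.** $\|A\|\le\beta$ and $\|V\|\le1$, where $\beta\ge1$.

If the features have norm at most $C_1$ and $W_Q,W_K,W_V$ have norm at most $C_2$, rescaling gives $\beta=\max(1,C_1^2C_2^2)$, with error measured in units of $C_1C_2$.

## 4 Depth $2$, Width $O(\beta^{d/2})$ MPNN + VN

We begin with the Performer features, using a lattice in place of random samples. This gives the baseline for one pooling, for which we claim no novelty.

For an invertible matrix $T$, a spacing $\rho>0$ and $Y\subseteq\rho\mathbb Z^d$, define

$$\varphi_{T,y}(x)=e^{-|T^\top x-y|^2/2},\qquad g_Y(p)=\sum_{y\in Y}e^{-|p-y|^2/2},\qquad g=g_{\rho\mathbb Z^d}.$$

**Lemma 4.1** (lattice features).

1. With $u=T^{-1}\theta$, we have $e^{\theta\cdot x}g_Y(T^\top x+u)=\sum_{y\in Y}e^{u\cdot y-|u|^2/2}\varphi_{T,y}(x)$.
2. $\max g\le e^{d\rho^2/8}\min g$.
3. If $Y$ contains all lattice points within distance $R$ of $p$, then
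$$1-g_Y(p)/g(p)\le(1+2\sqrt\pi/\rho)^d\,e^{d\rho^2/8-R^2/4}.$$

*Proof.* For (1), expand the square and use $\theta\cdot x=u\cdot T^\top x$.

For (2), the function $\log g(p)+|p|^2/2=\log\sum_y e^{p\cdot y-|y|^2/2}$ is convex. Hence $\log g(p)\ge\log g(p_0)-|p-p_0|^2/2$ for every maximizer $p_0$ of $g$. By periodicity some maximizer is within $\rho\sqrt d/2$ of $p$.

For (3), the omitted terms sum to at most $e^{-R^2/4}\sum_y e^{-|p-y|^2/4}\le e^{-R^2/4}(1+2\sqrt\pi/\rho)^d$. The nearest lattice point gives $g(p)\ge e^{-d\rho^2/8}$. ∎

**Proposition 4.2.** Under AS1 and AS2, error $\varepsilon$ on all graph sizes is attainable with depth $2$ and width $O(\beta^{d/2})$. It is also attainable with width $2d+1$ and depth $O(\beta^{d/2})$.

*Proof.* Take $T=\sqrt\beta I$, so that $|T^\top x+u|\le2\sqrt\beta$ for $x\in B$ and $\theta\in\beta B$. Let $Y$ consist of the lattice points of norm at most $2\sqrt\beta+R$. For a small constant $\rho$ and a large constant $R$, the ratio of any two values of $g_Y$ on $2\sqrt\beta B$ is as close to $1$ as we wish. By Lemma 4.1(1), $G_\mu(\theta)$ is then within $\varepsilon$ of

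$$\frac{\sum_{y\in Y}e^{u\cdot y}\int x\,\varphi_{T,y}\,d\mu}{\sum_{y\in Y}e^{u\cdot y}\int\varphi_{T,y}\,d\mu}.$$

The VN can pool all $O(\beta^{d/2})$ integrals at once. Alternatively it handles one $y$ per layer, while each graph node stores $x_i$ and the two running sums. ∎

## 5 Depth $k+1$, Width $O(\beta^{\alpha_k})$ MPNN + VN

Proposition 4.2 estimates $F_\mu$ accurately everywhere, although only its gradient is needed. Where the gradient varies slowly, a coarse estimate of $F_\mu$ already determines it. Convexity confines rapid variation to a set of small volume, and later layers can concentrate on that set. Doing so efficiently requires features whose shape follows $F_\mu$.

**Definition 5.1** (cell). Let $f_\mu(\theta)=F_\mu(\theta)+\sqrt{\beta^2+|\theta|^2}$. Put

$$\Delta^\mu_\theta(v)=f_\mu(\theta+v)+f_\mu(\theta-v)-2f_\mu(\theta),\qquad M^\mu_\theta(h)=\{v:\Delta^\mu_\theta(v)\le h\}.$$

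We call $M^\mu_\theta(h)$ the cell at $\theta$ of level $h$. The term added to $F_\mu$ keeps it bounded. Two symmetric convex bodies are *$C$-comparable* if each lies in $C$ times the other. We write $\asymp$ when $C$ is a constant.

The gradient varies rapidly only where the cell is thin. The next lemma says that few cells cover all such places.

**Lemma 5.2** (covering by thin cells). Let $\mu\in\mathcal P$, $1\le h\le\beta$ and $\kappa\ge1$, and write $M_\theta=M^\mu_\theta(h)$. There are at most $C(d,\kappa)(\beta/h)^{(d-1)/2}$ points $\theta_i\in\beta B$ with the following property. If $\theta\in\beta B$ and $M_\theta\not\supseteq\kappa hB$, then for some $i$ we have $\theta\in\theta_i+\frac12M_{\theta_i}$, and $M_\theta,M_{\theta_i}$ are $16$-comparable.

**Theorem 5.3.** Fix $d,k\ge1$ and $\varepsilon\in(0,1)$. For every layer $L$ satisfying AS2 there is an MPNN + VN of depth $k+1$ and width $O(\beta^{\alpha_k})$ with error at most $\varepsilon$ for all $n$ and all $X\in B^n$. Its functions can be taken to be MLPs. Its graph nodes have dimension $d$, and its VN computation does not depend on $A$ or $V$.

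In particular, one VN of this width serves any number of attention heads.

Appendix A proves both statements. The idea is to choose precisions $\beta=h_0>h_1>\dots>h_k=1$. Pooling $j$ improves the estimate of $F_\mu$ from precision $h_{j-1}$ to precision $h_j$, on the thin cells only. Each cell takes $O((h_{j-1}/h_j)^{d/2})$ lattice features. The choice

$$h_j=\beta^{\,1-2\alpha_k(d^{-1}+\dots+d^{-j})}$$

makes all poolings equally expensive:

$$(\beta/h_{j-1})^{(d-1)/2}\,(h_{j-1}/h_j)^{d/2}=\beta^{\alpha_k}.\tag{1}$$

The proof must also make the selection of features continuous in the VN state.

## 6 Depth $k+1$ MPNN + VN Needs Width $\Omega(\beta^{\alpha_k})$

Let $L_\beta$ be the layer with $A=\beta I$ and $V=I$. We first replace the network by a sequence of linear measurements.

**Definition 6.1** (protocol). Let $\mathcal A\subset B$ be finite. A $(k,w)$-protocol examines an unknown probability measure $\mu$ on $\mathcal A$. In each of $k$ rounds it chooses $w$ functions, depending arbitrarily on earlier answers, and receives their integrals against $\mu$. It then outputs a function $\widehat G:\beta B\to\mathbb R^d$. Its error is $\sup_{\mu,\theta}|\widehat G(\theta)-G_\mu(\theta)|$.

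A network for fixed $n$ only has to handle integer multiplicities. Continuity prevents it from exploiting this.

**Lemma 6.2** (networks give protocols). Let $\mathcal A\subset B$ be finite and $n>N_0:=(|\mathcal A|+1)(7k^2w^2)^k$. Suppose a network of depth $k+1$ and width $w$ approximates $L_\beta$ on $B^n$ with error $\varepsilon$. Then there is a $(k,w)$-protocol on $\mathcal A$ with error at most $\varepsilon+2N_0e^{2\beta}/(n-N_0)$.

**Lemma 6.3** (lower bound for protocols). Fix $d$ and $k$. For large $\beta$ there is a set $\mathcal A$ of size $\beta^{O(1)}$ on which every $(k,w)$-protocol with error at most $1/20$ has $w\gtrsim\beta^{\alpha_k}$.

Both lemmas are proved in Appendix B.

**Theorem 6.4.** For all $d,k\ge1$ there are $c,\beta_0>0$ such that the following holds for $\beta\ge\beta_0$ and $n\ge e^{3\beta}$. Every MPNN + VN of depth $k+1$ that approximates $L_\beta$ on $B^n$ with error at most $1/25$ has width at least $c\beta^{\alpha_k}$.

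*Proof.* We may assume $w\le\beta^{\alpha_k}$. Take $\mathcal A$ from Lemma 6.3. Then $N_0=\beta^{O(1)}$, so for large $\beta$ Lemma 6.2 gives a protocol with error at most $1/20$. Apply Lemma 6.3. ∎

Linear attention with $m$ continuous features is a network of depth $2$ and width $(d+1)m$, so it needs $m\gtrsim\beta^{d/2}$. Depth $3$ already attains the smaller exponent $d^2/(2d+2)$. A simpler argument shows that the limiting exponent cannot be passed at any depth.

**Proposition 6.5.** Let $d\ge2$, let $\beta$ be large, and let $n$ be large in terms of $d$ and $\beta$. A network of any depth $k+1$ and width $w$ that approximates $L_\beta$ on $B^n$ with error $1/25$ has $kw\ge c(d)\beta^{(d-1)/2}$.

The proof is in Appendix B.5.

## 7 Concluding Remarks

At any fixed error $\varepsilon\le1/25$, approximating a self-attention layer on large graphs takes width $\Theta(\beta^{\alpha_k})$ at depth $k+1$. Neither separability nor growth with $n$ is needed, and every further layer helps.

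Our constants depend on $d$, $k$ and $\varepsilon$, so we do not improve the $O(nd)$ bound when $n$ is fixed and $\varepsilon\to0$. We do not bound the internal size or the numerical precision of the MLPs in terms of $\beta$. The lower bound uses graphs of size exponential in $\beta$, and the trade-off for $n=\mathrm{poly}(\beta)$ remains open. At constant width, our bounds on depth leave a gap between $\beta^{(d-1)/2}$ and $\beta^{d/2}$.

## References

- Alman, J., Song, Z. Fast attention requires bounded entries. NeurIPS, 2023.
- Amir, T., Gortler, S., Avni, I., Ravina, R., Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- Arya, S., da Fonseca, G., Mount, D. Optimal area-sensitive bounds for polytope approximation. SoCG, 2012.
- Banakh, T., Jabłońska, E., Jabłoński, W. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. Topol. Methods Nonlinear Anal., 2019.
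- Bárány, I., Larman, D. Convex bodies, economic cap coverings, random polytopes. Mathematika, 1988.
- Barthe, F. On a reverse form of the Brascamp–Lieb inequality. Invent. Math., 1998.
- Cai, C., Hy, T. S., Yu, R., Wang, Y. On the connection between MPNN and graph transformer. ICML, 2023.
- Chen, J. Y., Feng, Y., Indyk, P., Kapralov, M., Kochetkova, E., Prokhorov, B. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
- Choromanski, K., et al. Rethinking attention with Performers. ICLR, 2021.
- Dym, N., Gortler, S. Low-dimensional invariant embeddings for universal geometric learning. Found. Comput. Math., 2025.
- Gärtner, B., Welzl, E. A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom., 2001.
- Gilmer, J., et al. Neural message passing for quantum chemistry. ICML, 2017.
- Gupta, S., Huang, B., Saha, B., Xu, Y., Ye, C. Subquadratic algorithms and hardness for attention with any temperature. Preprint, 2025.
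- Huang, Z., Chen, G. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
- Katharopoulos, A., Vyas, A., Pappas, N., Fleuret, F. Transformers are RNNs. ICML, 2020.
- Klartag, B. On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal., 2006.
- Liberty, E., Andoni, A., Kleiner, E. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- Rosenbluth, E., Tönshoff, J., Ritzert, M., Kisin, B., Grohe, M. Distinguished in uniform: self-attention vs. virtual nodes. ICLR, 2024.
- Segol, N., Lipman, Y. On universal equivariant set networks. ICLR, 2020.
- Sikorski, K. Bisection is optimal. Numer. Math., 1982.
- Syed, A., Nambiar, A., Siegel, J. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

## A Width $O(\beta^{\alpha_k})$ Suffices at Depth $k+1$

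We use John's theorem in two forms. A symmetric convex body lies between $E$ and $\sqrt d\,E$ for some centered ellipsoid $E$. Any convex body lies in an ellipsoid of at most $d^d$ times its volume.

### A.1 Properties of Cells

Fix $\mu$ and omit it from the notation. The function $f$ is smooth, with $|\nabla f|\le2$ and $0\prec\nabla^2f\preceq2I$. Put

$$D_\theta(v)=f(\theta+v)-f(\theta)-\nabla f(\theta)\cdot v,$$

and define $D^F_\theta$ in the same way from $F$. Then $0\le D^F_\theta\le D_\theta\le\Delta_\theta$ and $\Delta_\theta(v)=D_\theta(v)+D_\theta(-v)$. The function $\Delta_\theta$ is even, convex and zero at $0$. We omit the level when it is $h$.

**(C1)** For $t\ge1$ we have $\Delta_\theta(tv)\ge t\Delta_\theta(v)$. Hence $M_\theta(h)\subseteq M_\theta(th)\subseteq tM_\theta(h)$.

**(C2)** $M_\theta$ is bounded and contains $\frac h4B$. If $|\theta|\le\beta$ and $h\le\beta$, then $M_\theta\subseteq2\beta B$. This follows from $2|v|-2\sqrt{\beta^2+|\theta|^2}\le\Delta_\theta(v)\le4|v|$.

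**(C3)** If $u\in\frac18M_\theta$, then $M_\theta$ and $M_{\theta+u}$ are $4$-comparable. Indeed, for $u,v\in\frac12M_\theta$,

$$\Delta_{\theta+u}(v)=D_\theta(u+v)+D_\theta(u-v)-2D_\theta(u)\le2h,$$

so $M_\theta\subseteq4M_{\theta+u}$ by (C1). If $u\in\frac18M_\theta$, this gives $-u\in\frac12M_{\theta+u}$, and we can exchange the two points.

**(C4)** For $u,v\in\frac12M_\theta$ we have $|(G(\theta+u)-G(\theta))\cdot v|\le h$. Indeed, convexity gives $\pm\nabla D^F_\theta(u)\cdot v\le D^F_\theta(u\pm v)-D^F_\theta(u)\le h$.

### A.2 Proof of Lemma 5.2

**A volume inequality.** We first show that

$$\int_{\mathbb R^d}|M_\theta|^{-2}\,d\theta\lesssim h^{-d}.\tag{2}$$

Let $f^*$ be the convex conjugate of $f$. Its domain lies in $2B$ and has nonempty interior. Consider the convex set

$$K_\theta=\{x:f^*(x)+f(\theta)-\theta\cdot x\le h\},$$

which contains $\nabla f(\theta)$.

Suppose $v\notin M_\theta$. After replacing $v$ by $-v$ if necessary, $D_\theta(v)>h/2$. Then $D_\theta(tv)\ge-h+th/2$ for all real $t$: use $D_\theta\ge0$ for $t\le1$, and convexity for $t\ge1$. By Hahn–Banach, the resulting affine minorant of $f$ on the line $\theta+\mathbb Rv$ extends to an affine minorant on $\mathbb R^d$. Its slope $x$ lies in $K_\theta$ and satisfies $(x-\nabla f(\theta))\cdot v=h/2$.

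Since $M_\theta$ is bounded, $K_\theta$ therefore has positive width in every direction. Enclose it in a translate of an ellipsoid $SB$ with $|SB|\le d^d|K_\theta|$. Every $v\notin M_\theta$ has $|S^\top v|\ge h/4$, so

$$|M_\theta|\,|K_\theta|\gtrsim h^d.\tag{3}$$

Now normalize $x\mapsto\exp((\theta\cdot x-f^*(x)-f(\theta))/h)$ to a probability density, with mean $m(\theta)$ and covariance $\Sigma_\theta$. Before normalization the function is at most $1$ everywhere and at least $1/e$ on $K_\theta$. The density is thus at most $e/|K_\theta|$. By Markov's inequality, half of its mass lies in an ellipsoid of volume $O(\sqrt{\det\Sigma_\theta})$. Hence $|K_\theta|^2\lesssim\det\Sigma_\theta$.

The map $m:\mathbb R^d\to2B$ has the positive definite Jacobian $\Sigma_\theta/h$, so it is injective. Changing variables gives $\int\det\Sigma_\theta\,d\theta\le h^d|2B|$. With (3), this proves (2).

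**Packing.** Among the points $\theta\in\beta B$ with $M_\theta\not\supseteq\kappa hB$, choose a maximal family $\theta_1,\dots,\theta_N$ for which the sets $\theta_i+\frac1{34}M_{\theta_i}$ are disjoint. It is finite by (C2).

For any such $\theta$, the set $\theta+\frac1{34}M_\theta$ meets one of the chosen sets. Applying (C3) at a common point shows that $M_\theta$ and $M_{\theta_i}$ are $16$-comparable. Thus $\theta\in\theta_i+\frac{17}{34}M_{\theta_i}$, as required.

**Counting.** Let $U\subseteq2\beta B$ be the union of the chosen sets. By (C3), $M_\theta\not\supseteq4\kappa hB$ for $\theta\in U$. Put $r=4\sqrt d\,\kappa h$. Since $M_\theta$ is symmetric and convex, $\Delta_\theta(re_l)>h$ for some coordinate vector $e_l$.

Along a line in direction $e_l$, the integral of $\Delta_\theta(re_l)$ equals $r^2\int\partial_l^2f\le4r^2$. Therefore

$$|U|\le d(4\beta)^{d-1}\cdot4r^2/h\lesssim\kappa^2h\beta^{d-1}.$$

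By (C3), Cauchy–Schwarz and (2),

$$N\lesssim\int_U\frac{d\theta}{|M_\theta|}\lesssim\big(|U|\,h^{-d}\big)^{1/2}\lesssim\kappa(\beta/h)^{(d-1)/2}.\qquad∎$$

### A.3 Message and Update Functions

We now prove Theorem 5.3. We may assume that $\beta$ exceeds any given constant.

**Shapes.** Fix a maximal family $\mathcal T$ of invertible matrices such that no two of the ellipsoids $TB$ are $2$-comparable. Every centered ellipsoid is then $2$-comparable to some $TB$.

For each $C$, at most $C'(d,C)$ of these ellipsoids are $C$-comparable to a given symmetric convex body. To see this, let $SB$ be the body's John ellipsoid. The relevant matrices $S^{-1}T$ and their inverses have bounded norms. They are also uniformly separated, because sufficiently close ones would give $2$-comparable ellipsoids.

**Queries that need refinement.** Take the levels $h_j$ from Section 5. Put $R_0^\nu=\beta B$, and for $j\ge1$ put

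$$R_j^\nu=\{\theta\in\beta B:\ \Delta^\nu_\theta(v)\ge h_j\text{ for some }|v|\le h_j/\varepsilon\}.$$

By (C1), $R_j^\nu\subseteq R_{j-1}^\nu$.

**The induction.** During layers $1,\dots,k$, graph nodes keep their inputs and the VN appends each pooled vector to its state. The state after layer $j$ will be a continuous function $S_j(\mu)$ on $\mathcal P$. Write $\mu\sim_j\nu$ if $S_j(\mu)=S_j(\nu)$. We establish two statements.

**(P$_j$)** There is a constant $c_j>0$ such that, whenever $\mu\sim_j\nu$ and $\theta\in R^\nu_{j-1}$,

$$|F_\mu-F_\nu|\le\varepsilon^2h_j\quad\text{on }\theta+c_jM^\nu_\theta(h_{j-1}).$$

**(Q$_j$)** Whenever $\mu\sim_j\nu$ and $\theta\in R_j^\nu$, we have $M^\mu_\theta(h_j)\asymp M^\nu_\theta(h_j)$, and

$$|(G_\mu(\theta)-G_\nu(\theta))\cdot v|\lesssim h_j\quad\text{for }v\in M^\nu_\theta(h_j).$$

Statement (Q$_0$) follows from (C2). Assume (Q$_{j-1}$) and put $h=h_{j-1}$. We construct layer $j$ here, and prove (P$_j$) and (Q$_j$) in Appendix A.4.

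**Requested features.** Set $\rho=\varepsilon\sqrt{h_j/d}$. Let $\Lambda$ be a large constant, to be fixed in Appendix A.4 in terms of the constants of (Q$_{j-1}$). Say that $\nu$ *requests* $(T,y)\in\mathcal T\times\rho\mathbb Z^d$ if some $\theta\in R^\nu_{j-1}$ satisfies

$$\sqrt h\,TB\subseteq M^\nu_\theta(h)\subseteq4\sqrt{dh}\,TB,\tag{4}$$

$$|y-T^{-1}\theta-T^\top G_\nu(\theta)|\le\Lambda\sqrt h.\tag{5}$$

By John's theorem, every $\theta$ admits a $T\in\mathcal T$ satisfying (4). By (C2), only finitely many pairs are ever requested.

The measures requesting a given pair form a compact set. Indeed, (4) says that $\Delta^\nu_\theta\le h$ on the inner ellipsoid and $\Delta^\nu_\theta\ge h$ on the boundary of the outer one. All the conditions are therefore closed in $(\nu,\theta)\in\mathcal P\times\beta B$.

**Few features are requested in each state.** Fix $\mu$. Suppose that some $\nu\sim_{j-1}\mu$ requests $(T,y)$ through $\theta$. By (Q$_{j-1}$),

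$$M^\mu_\theta(h)\asymp\sqrt h\,TB,\qquad|T^\top(G_\mu(\theta)-G_\nu(\theta))|\lesssim\sqrt h.\tag{6}$$

Moreover $M^\mu_\theta(h)\not\supseteq\kappa hB$ for a constant $\kappa$. For $j=1$ this is (C2). For $j>1$ it follows from (Q$_{j-1}$), since $\theta\in R^\nu_{j-1}$ implies $M^\nu_\theta(h)\not\supseteq(2h/\varepsilon)B$.

Apply Lemma 5.2 to $\mu$, and let $\theta_i$ be a point covering $\theta$. Then $\sqrt h\,TB\asymp M^\mu_{\theta_i}(h)$, which leaves $O(1)$ choices of $T$ for each $i$. By (5), (6) and (C4),

$$|y-T^{-1}\theta_i-T^\top G_\mu(\theta_i)|\lesssim\sqrt h.$$

This leaves $O((h/h_j)^{d/2})$ choices of $y$. By (1), all measures with the same state as $\mu$ together request at most $W=O(\beta^{\alpha_k})$ pairs.

**A continuous message.** For each requested pair $a=(T,y)$, let $Z_a$ be the image under $S_{j-1}$ of the set of measures requesting it. These are finitely many compact sets, and no $W+1$ of them intersect. The same holds for their $\eta$-neighborhoods when $\eta>0$ is small.

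Choose vectors $b_a\in\mathbb R^W$ such that any $W$ or fewer are linearly independent. Define

$$\phi^{(j)}(s,x)=\sum_a\max\big(0,\,1-\operatorname{dist}(s,Z_a)/\eta\big)\,\varphi_a(x)\,b_a .$$

At most $W$ terms are nonzero for each $s$. Linear independence therefore gives

$$\mu\sim_j\nu\ \Longrightarrow\ \int\varphi_a\,d\mu=\int\varphi_a\,d\nu\quad\text{for every }a\text{ requested by }\nu.\tag{7}$$

### A.4 Bounding the Error

**Proof of (P$_j$).** Let $\mu\sim_j\nu$ and $\theta\in R^\nu_{j-1}$. Choose $T$ as in (4), and let $Y$ be the set of lattice points satisfying (5). By (4) and (6), there is a constant $c>0$ such that $2c\sqrt h\,TB$ lies in both $M^\mu_\theta(h)$ and $M^\nu_\theta(h)$.

Fix $\theta'=\theta+Tu$ with $|u|\le c\sqrt h$, and fix $\lambda\in\{\mu,\nu\}$. Draw $x$ from the tilt of $\lambda$ at $\theta'$, and put $\xi=T^\top(x-G_\lambda(\theta))$. For $|u'|\le c\sqrt h$,

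$$\log\mathbb E\,e^{u'\cdot\xi}=D^{F_\lambda}_\theta(Tu+Tu')-D^{F_\lambda}_\theta(Tu)\le h.$$

Markov's inequality in the $2d$ coordinate directions gives

$$\Pr\big(|\xi|>\Lambda\sqrt h/4\big)\le2d\exp\big(h-c\Lambda h/(4\sqrt d)\big).$$

Put $p=T^\top x+T^{-1}\theta'$. Since $h\ge1$, this bound and (6) show that, for a large constant $\Lambda$, the point $p$ lies within $\Lambda\sqrt h/2$ of the center of the ball (5) with probability at least $1-\varepsilon^2/8$.

We have $\varepsilon^2\le d\rho^2\le h$. After increasing $\Lambda$, Lemma 4.1(3) thus gives $g_Y(p)\ge(1-\varepsilon^2/8)g(p)$ for every such $p$. Consequently

$$(1-\varepsilon^2/8)^2\,e^{F_\lambda(\theta')}\min g\ \le\ \int e^{\theta'\cdot x}g_Y(T^\top x+T^{-1}\theta')\,d\lambda\ \le\ e^{F_\lambda(\theta')}\max g.$$

By Lemma 4.1(1) and (7), the integral is the same for $\mu$ and $\nu$. Lemma 4.1(2) yields

$$|F_\mu(\theta')-F_\nu(\theta')|\le d\rho^2/8+\varepsilon^2/2\le\varepsilon^2h_j.$$

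By (4), this proves (P$_j$) with $c_j=c/(4\sqrt d)$.

**Proof of (Q$_j$).** In the setting of (P$_j$), let $v\in c_jM^\nu_\theta(h_{j-1})$. Then

$$|\Delta^\mu_\theta(v)-\Delta^\nu_\theta(v)|\le4h_j.\tag{8}$$

Also $\nabla f_\mu(\theta)\cdot v\le f_\mu(\theta+v)-f_\mu(\theta)\le f_\nu(\theta+v)-f_\nu(\theta)+2\varepsilon^2h_j$. Applying this to $\pm v$ gives

$$|(G_\mu(\theta)-G_\nu(\theta))\cdot v|\le\Delta^\nu_\theta(v)+2\varepsilon^2h_j.\tag{9}$$

By (C1) and (Q$_{j-1}$), there is a constant $c'\in(0,1]$ such that $c_jM^\nu_\theta(h_{j-1})$ contains both $c'M^\mu_\theta(h_j)$ and $c'M^\nu_\theta(h_j)$. By (8) and (C1),

$$c'M^\mu_\theta(h_j)\subseteq5M^\nu_\theta(h_j),\qquad c'M^\nu_\theta(h_j)\subseteq5M^\mu_\theta(h_j).$$

The gradient bound follows from (9) on $c'M^\nu_\theta(h_j)$. This completes the induction.

**The final state determines attention.** Let $\mu\sim_k\nu$ and $\theta\in\beta B$. Take the largest $j\le k$ with $\theta\in R^\nu_{j-1}$. By (C2), inequality (9) holds for $|v|\le c_jh_{j-1}/4$. For large $\beta$ this includes all $|v|\le h_j/\varepsilon$.

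- If $j<k$, then $\theta\notin R^\nu_j$. Taking $|v|=h_j/\varepsilon$ in (9) gives $|G_\mu(\theta)-G_\nu(\theta)|\le3\varepsilon$.
- If $j=k$, use $h_k=1$ and $\Delta^\nu_\theta(v)\le2|v|^2$. Taking $|v|=\varepsilon$ gives $|G_\mu(\theta)-G_\nu(\theta)|\le4\varepsilon$.

**The last layer.** By compactness there is $\eta>0$ such that $|S_k(\mu)-S_k(\nu)|<\eta$ implies $|G_\mu-G_\nu|\le5\varepsilon$ on $\beta B$. Cover $S_k(\mathcal P)$ by finitely many open $\eta$-balls centered at points $S_k(\nu_l)$, and take a subordinate partition of unity $\chi_l$. In layer $k+1$ each graph node computes

$$V\sum_l\chi_l(s^{(k)})\,G_{\nu_l}(Ax_i).$$

The error is at most $5\varepsilon$, and the VN has dimension $O(k\beta^{\alpha_k})$.

The network consists of finitely many continuous functions, evaluated on compact sets that do not depend on $n$. Approximate them uniformly by MLPs on neighborhoods of these sets. Averaging does not increase uniform errors, so sufficiently good approximations add at most $\varepsilon$ for all $n$. Replacing $\varepsilon$ by $\varepsilon/6$ proves Theorem 5.3. ∎

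## B Width $\Omega(\beta^{\alpha_k})$ Is Necessary at Depth $k+1$

**Outline.** Appendix B.1 passes from networks to protocols. We then build an adversary that maintains many *free* keys. The weight of a free key can be changed without changing earlier answers, by compensating with weights that attention barely sees. Appendix B.2 gives the linear algebra, Appendix B.3 handles rounds $1,\dots,k-1$, and Appendix B.4 handles round $k$.

### B.1 Proof of Lemma 6.2

Measures in this subsection are nonnegative and finitely supported in $B$. A *counting measure* has integer weights.

**Lemma B.1** (rounding). Let $\Psi:B\to\mathbb R^r$ be continuous and let $N\ge1$ be an integer. There is a measure $\pi$ of mass $7r^2N$ with the following property. For each measure $\xi$ of mass $N$, some counting measure $\iota$ of mass $(7r^2-1)N$ satisfies $\int\Psi\,d\pi=\int\Psi\,d(\xi+\iota)$.

*Proof.* Both sides have the same mass, so we may change affine coordinates on the affine hull of $\Psi(B)$. Let its dimension be $r'\le r$. Using a simplex of maximal volume with vertices in $\Psi(B)$, we can arrange that $\Psi(y_0)=0$, $\Psi(y_i)=e_i$ for $1\le i\le r'$, and $\Psi(B)\subseteq[-1,1]^{r'}$.

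Let $\pi$ have mass $N+2r$ at each of $y_1,\dots,y_{r'}$ and its remaining mass at $y_0$.

Put $\ell=2N+4r$. Place $(7r^2-1)N\ge r\ell$ points at $y_0$, and select $r'$ disjoint groups of $\ell$ points. Move the points of group $i$ to $y_i$ along a segment, one at a time and each in unit time. Stop group $i$ at time $t_i$. The sum of $\Psi$ over all points is then $t+E(t)$, where $E$ is continuous on $[0,\ell]^{r'}$ and $\|E\|_\infty\le2r$.

The vector $p=\int\Psi\,d(\pi-\xi)$ lies in $[2r,\ell-2r]^{r'}$. By Brouwer's theorem, $t\mapsto p-E(t)$ has a fixed point in $[0,\ell]^{r'}$. The corresponding points form $\iota$. ∎

Now take a network as in Lemma 6.2. Given the earlier pooled vectors $p_1,\dots,p_{j-1}$, a node's message in layer $j$ is a continuous function $\psi_j$ of its input alone. Its output depends only on its input and on $p_1,\dots,p_k$.

Put $r=kw$, $N_k=|\mathcal A|+1$, $N_{j-1}=7r^2N_j$ and $n'=n-N_0$. In round $j$, the protocol applies Lemma B.1 to $(\psi_1,\dots,\psi_j)$, padded with zeros, and $N=N_j$. This gives a measure $\pi_j$ of mass $N_{j-1}$.

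The protocol maintains a measure $\lambda_j$ of mass $N_0$ that equals $\pi_j$ plus a counting measure. It starts with $\lambda_1=\pi_1$. For $j>1$, it applies the property of $\pi_{j-1}$ with $\xi=\pi_j$, and replaces $\pi_{j-1}$ by $\pi_j+\iota$. This preserves the integrals of $\psi_1,\dots,\psi_{j-1}$. It then asks for $\int\psi_j\,d\mu$ and sets

$$p_j=\frac1n\int\psi_j\,d(n'\mu+\lambda_j).$$

Finally, $\widehat G(\theta)$ is the network's output for the input $\theta/\beta$ and the pooled vectors $p_1,\dots,p_k$.

To bound the error, fix $\theta$. The measure $\lceil n'\mu\rceil-n'\mu$ has integer mass at most $|\mathcal A|$. Add copies of the point $\theta/\beta$ to obtain a measure $\xi$ of mass $N_k$. Replace $\pi_k$ by $\xi+\iota$ in $n'\mu+\lambda_k$.

The result is a counting measure of mass $n$, and so an input $X$ containing $\theta/\beta$. By induction on the layers, its pooled vectors are exactly $p_1,\dots,p_k$. Thus $|\widehat G(\theta)-G_{\mu_X}(\theta)|\le\varepsilon$.

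This input is $n'\mu$ plus a measure of mass $N_0$. Since $e^{\theta\cdot x}\in[e^{-\beta},e^\beta]$, we have $|G_{\mu_X}(\theta)-G_\mu(\theta)|\le2N_0e^{2\beta}/n'$. ∎

### B.2 Dividing the Measurements Among Slabs

A system of $r$ measurements can have rank $r$ on each of $m$ slabs of keys. After a suitable exponential reweighting, however, the approximate ranks sum to $O(r)$.

**Lemma B.2.** Let $(v_x)$ be finitely many vectors spanning a space of dimension $r$, with heights $z_x\in[0,1)$. Let $\tau>0$, let $m\ge1$ be an integer, and put $I_i=\{x:i\le mz_x<i+1\}$ for $0\le i<m$. There exist $t\in[0,\tau]$, a linear isomorphism from this space to $\mathbb R^r$ taking each $e^{tz_x}v_x$ to a vector $\hat v_x$, and subspaces $U_i\subseteq\mathbb R^r$ such that

$$\sum_x\hat v_x\hat v_x^\top=I,\qquad\sum_i\dim U_i\le6r,\qquad\operatorname{dist}(\hat v_x,U_i)\le e^{-\tau/(4m^2)}\quad(x\in I_i).$$

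*Proof.* Identify the span with $\mathbb R^r$. For a real vector $u=(u_x)$ put

$$\Sigma(u)=\sum_xe^{2u_x}v_xv_x^\top,\qquad\mathcal V(u)=\log\det\Sigma(u).$$

The matrix $P_{xy}=e^{u_x+u_y}v_x^\top\Sigma(u)^{-1}v_y$ is an orthogonal projection of rank $r$. Differentiation gives

$$\partial_x\mathcal V=2P_{xx},\qquad\nabla^2\mathcal V[a,b]=2\sum_{x,y}P_{xy}^2(a_x-a_y)(b_x-b_y).\tag{10}$$

So $\mathcal V$ is convex and coordinatewise nondecreasing. Also $\mathcal V(u+c)=\mathcal V(u)+2rc$ for constants $c$.

Put $s=\tau/m$ and $H=\tau/m^2$. The derivative of $t\mapsto\mathcal V(tz)$ lies in $[0,2r]$. Its second differences with step $s$ at $0,s,\dots,(m-1)s$ therefore sum to at most $2rs$. Choose $t$ among these points with the smallest second difference. Writing $E(a)=\mathcal V(tz+a)-\mathcal V(tz)$, we have

$$E(sz)+E(-sz)\le2rH.\tag{11}$$

If $a$ and $b$ are both nondecreasing functions of height, or both nonincreasing, the Hessian in (10) is nonnegative. Integrating it gives $E(a)+E(b)\le E(a+b)$.

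The ramps $\chi_i=\min(1,\max(0,mz-i))$ satisfy $\chi_{-1}=1$, $\chi_m=0$ and $\sum_{i=0}^{m-1}\chi_i=mz$. Hence $\sum_{i=0}^{m-1}E(\pm H\chi_i)\le E(\pm sz)$. Since $0\le\pm E(\pm H\chi_i)\le2rH$, shifting the index gives

$$\sum_{i=0}^{m-1}E(H\chi_{i-1})\le E(sz)+2rH,\qquad\sum_{i=0}^{m-1}E(-H\chi_{i+1})\le E(-sz)+2rH.$$

Now $\mathbf 1_{I_i}\le\chi_{i-1}-\chi_{i+1}$. Monotonicity, convexity and (11) yield

$$\sum_iE\big(\tfrac H2\mathbf 1_{I_i}\big)\le\frac12\sum_i\big(E(H\chi_{i-1})+E(-H\chi_{i+1})\big)\le3rH.$$

Put $\hat v_x=\Sigma(tz)^{-1/2}e^{tz_x}v_x$ and $\Sigma_i=\sum_{x\in I_i}\hat v_x\hat v_x^\top$. The $i$-th term on the left equals $\log\det(I+(e^H-1)\Sigma_i)$.

Let $U_i$ be spanned by the eigenvectors of $\Sigma_i$ with eigenvalue at least $e^{-H/2}$. Each contributes at least $H/2$ to that term, so $\sum_i\dim U_i\le6r$. For $x\in I_i$ we have $\hat v_x\hat v_x^\top\preceq\Sigma_i$. The component of $\hat v_x$ orthogonal to $U_i$ thus has norm at most $e^{-H/4}$. ∎

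### B.3 The First $k-1$ Rounds

We now begin the proof of Lemma 6.3.

**Parameters.** Put $\gamma=1/(40dk)$. Let $K=K(d,k)\ge1$ be a large constant, fixed in Appendix B.4. For an integer $q$ put

$$m_j=q^{d^{k-j}},\qquad\ell_j=(m_1\cdots m_j)^{-1},\qquad b=K\ell_k^{-2},\qquad H_j=\gamma^{3j}b\ell_j^2,\qquad Q=q^{d^k},$$

with $\ell_0=1$. Take the largest $q$ with $2db\le\beta$. Then $q$ is large and $Q\gtrsim\beta^{\alpha_k}$. Note that $H_j\gtrsim q^2$ for $j\le k-1$.

**Keys.** Divide $[0,1]^{d-1}$ into level-$j$ *cubes* of side $\ell_j$. An *atom* is a pair $x=(x',z_x)$. Its *column* $x'$ is the center of a level-$k$ cube, and its *height* $z_x$ lies in $\{0,1/m_1,\dots,1-1/m_1\}$. For $d=1$ there is one cube and one column. The atom stands for the key $(x'/(2\sqrt d),\,z_x/2)\in B$. The set $\mathcal A$ of atoms has size $q^{O(1)}$.

A level-$j$ *block* is a level-$j$ cube times an interval $[i/m_j,(i+1)/m_j)$. For each $1\le j\le k$ there are $\ell_j^{-(d-1)}m_j=Q$ blocks, all with the same number of atoms.

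We represent inputs by nonzero vectors $\omega\ge0$ on $\mathcal A$, with $\mu(x)\propto\omega(x)e^{-b|x'|^2/2}$. For a column $y$ and $|t|\le b$, the query $\theta=(2\sqrt d\,by,\,2t)$ lies in $\beta B$. Its tilt gives $x$ a weight proportional to

$$\omega(x)\exp\big(tz_x-b|x'-y|^2/2\big).\tag{12}$$

Give the protocol the normalizing sum as an extra measurement in round $1$. All its measurements can then be taken to be linear in $\omega$, and there are at most $r=kw+1$ of them. We assume

$$r\le\gamma^2Q/6$$

and show that the error exceeds $1/20$. This will prove Lemma 6.3.

**The invariant.** For an affine function $u$ of height, define

$$J_{u,y}(\zeta)=\sum_x\zeta(x)\exp\big(-u(z_x)-b|x'-y|^2/2\big).$$

For $j=0,\dots,k-1$ we choose answers to the first $j$ rounds, a set $\mathcal A_j\subseteq\mathcal A$ of density at least $1-4d\gamma j$, and an affine function $u_j$. Call $\omega$ *$j$-admissible* if it is supported on $\mathcal A_j$ and $0\le\omega(x)\le e^{u_j(z_x)}$. We maintain the following property.

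**(I$_j$)** For every $j$-admissible $\omega$ there is $\zeta\ge0$ such that $\omega+\zeta$ produces the chosen answers, and $J_{u_j,y}(\zeta)\le e^{-H_j}$ for every column $y$ meeting $\mathcal A_j$.

For $j=0$ take $\mathcal A_0=\mathcal A$, $u_0=0$ and $\zeta=0$. Suppose that (I$_{j-1}$) holds, where $j\le k-1$. The chosen answers determine the measurements of rounds $1,\dots,j$. Collect these in a linear map $\Phi$, and let $\delta_x$ be the unit vector at the atom $x$.

**Step 1: choose $u_j$.** Apply Lemma B.2 to

$$v_x=e^{u_{j-1}(z_x)-H_{j-1}/2}\,\Phi\delta_x\qquad(x\in\mathcal A_{j-1}),$$

with $m=m_j$ and $\tau=H_{j-1}/4$. Put $u_j(z)=u_{j-1}(z)-H_{j-1}/2+tz$. On $[0,1]$,

$$u_{j-1}-H_{j-1}/2\le u_j\le u_{j-1}-H_{j-1}/4.\tag{13}$$

The vectors $\hat v_x$ satisfy the same linear relations as the vectors $e^{u_j(z_x)}\Phi\delta_x$. For $x\in I_i$, let $\bar v_x$ be the projection of $\hat v_x$ onto $U_i$. Since $\tau/(4m_j^2)=H_j/(16\gamma^3)$, we have $|\hat v_x-\bar v_x|\le e^{-2H_j}$.

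**Step 2: choose $\mathcal A_j$.** For each slab $I_i$ and each set of level-$j$ cubes, consider the vectors $\bar v_x$ with $x\in I_i$ lying over those cubes. Fix among them a basis of their span of maximal volume. By Cramer's rule, it expresses all of them with coefficients in $[-1,1]$.

Let $N$ be the number of level-$j$ cubes, and choose a uniformly random set $\mathcal S$ of $\lfloor\gamma N\rfloor$ cubes. For a cube $C\notin\mathcal S$, call the block $(C,i)$ *bad* if the basis for $I_i$ and $\mathcal S\cup\{C\}$ uses an atom over $C$.

If $C$ is uniform outside $\mathcal S$, then conditionally on the set $\mathcal S\cup\{C\}$ it is uniform in that set. So $(C,i)$ is bad with probability at most $\dim U_i/(\gamma N)$. The expected number of bad blocks is at most $6r/\gamma\le\gamma Q$. Fix $\mathcal S$ with at most this many.

Obtain $\mathcal A_j$ from $\mathcal A_{j-1}$ by deleting:

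- the atoms over $\mathcal S$;
- the atoms in bad blocks;
- the atoms whose column is within $\gamma\ell_j$ of the boundary of its level-$j$ cube.

For large $q$, the density lost is at most $2\gamma+2(d-1)(\gamma+1/q)\le4d\gamma$.

**Step 3: compensate the free atoms.** Let $a\in\mathcal A_j$. Its block is not bad, so $\bar v_a=\sum_xc_x\bar v_x$, where $|c_x|\le1$ and $x$ ranges over atoms of the same slab lying over $\mathcal S$. The residual $v=\hat v_a-\sum_xc_x\hat v_x$ has norm at most $|\mathcal A|e^{-2H_j}$.

We also have $v=\sum_x(v\cdot\hat v_x)\hat v_x$ and $|\hat v_x|\le1$. Hence there is a signed vector $\sigma_a$ supported on $\mathcal A_{j-1}$ with

$$\Phi\sigma_a=e^{u_j(z_a)}\Phi\delta_a,\qquad|\sigma_a(x)|\le e^{u_j(z_x)}\big(\mathbf 1[x\text{ lies over }\mathcal S]+|\mathcal A|e^{-2H_j}\big).\tag{14}$$

**Step 4: answer round $j$.** Put $\omega_0=\sum_{a\in\mathcal A_j}|\sigma_a|$, with absolute values taken entrywise. It is $(j-1)$-admissible by (13) and (14), because $e^{H_{j-1}/4}$ exceeds every fixed power of $q$. Let $\zeta_0$ be the vector that (I$_{j-1}$) provides for it. Answer round $j$ according to $\omega_0+\zeta_0$.

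A $j$-admissible vector has the form $\omega=\sum_a\lambda_ae^{u_j(z_a)}\delta_a$ with $\lambda_a\in[0,1]$. Put

$$\zeta=\zeta_0+\sum_a\big(|\sigma_a|-\lambda_a\sigma_a\big)\ge0.$$

Then $\Phi(\omega+\zeta)=\Phi(\omega_0+\zeta_0)$, so the first $j$ answers are preserved.

A column $y$ meeting $\mathcal A_j$ is at distance at least $\gamma\ell_j$ from every cube in $\mathcal S$. By (13) and (14),

$$J_{u_j,y}(\zeta)\le e^{-H_{j-1}/2}+2|\mathcal A|^2\big(e^{-\gamma^2b\ell_j^2/2}+|\mathcal A|e^{-2H_j}\big).$$

Each exponential is at most $e^{-2H_j}$. The right side is therefore at most $e^{-H_j}$ for large $q$, which proves (I$_j$).

### B.4 The Last Round

Write $u=u_{k-1}$ and $H=H_{k-1}$, and call the atoms of $\mathcal A_{k-1}$ free. They have density at least $0.9$. The slope of $u$ lies in $[0,b/2]$, since it increases by at most $H_{j-1}/4$ at step $j$. Put

$$\kappa=H/2=\gamma^{3k-3}Kq^2/2\le b/2.$$

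Let $\Phi$ now collect the measurements of all $k$ rounds.

**Many separated atoms.** Call a column *rich* if at least $3/4$ of its atoms are free. At most $0.4$ of the columns are not rich. The free atoms in rich columns thus have density at least $1/2$, and they meet at least $Q/2$ level-$k$ blocks.

Keep those blocks whose interval index has the more common parity, and choose one such atom from each. This gives a set $\mathcal B$ of at least $Q/4>r$ atoms. Within a column, their heights are at least $1/q$ apart.

**An invisible perturbation.** Put $p(x)=\exp(u(z_x)-\kappa-\kappa z_x^2/2)$. Since $|\mathcal B|>r$, there is a nonzero vector $\sigma$ on $\mathcal B$ with $\Phi(\sigma p)=0$, where the product is entrywise. Normalize it so that $\max|\sigma|=\sigma(a)=1$ for some $a\in\mathcal B$.

Define the *score* of a weight $\omega(x)$ as

$$\omega(x)\exp\big(-u(z_x)+\kappa(1+z_az_x-z_a^2/2)-b|x'-a'|^2/2\big).$$

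This is a constant multiple of (12), with $y=a'$ and $|t|\le b/2$. Scores are therefore the unnormalized attention weights of a query $\theta\in\beta B$. The middle term of the exponent lies in $[\kappa/2,3\kappa/2]$.

The score of $p(x)$ is

$$\exp\big(-\kappa(z_x-z_a)^2/2-b|x'-a'|^2/2\big),$$

which equals $1$ at $a$. The columns have spacing $\ell_k$, with $b\ell_k^2=K$. The heights within a column are $1/q$-separated, with $\kappa/q^2=\gamma^{3k-3}K/2$. The sum of these scores over $\mathcal B\setminus\{a\}$ thus tends to $0$ as $K\to\infty$, uniformly in $q$. Fix $K$ so that it is at most $10^{-4}$.

**Two indistinguishable inputs.** The column of $a$ is rich, so it contains a free atom $a^*$ with $|z_{a^*}-z_a|\ge1/4$. Let $\omega^*$ be the weight at $a^*$ whose score is $10^{-2}$. Put

$$\omega_\pm=\max(\pm\sigma,0)\,p+\omega^*.$$

These vectors are $(k-1)$-admissible, since their entries are at most $(e^{-\kappa}+e^{-\kappa/2})e^{u(z_x)}$. Let $\zeta$ be given by (I$_{k-1}$) for $\omega_+$. Its total score is at most $e^{3\kappa/2-H}=e^{-H/4}\le10^{-4}$.

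Since $\Phi\omega_+=\Phi\omega_-$, the inputs $\omega_++\zeta$ and $\omega_-+\zeta$ produce the same answers in all $k$ rounds. At the query $\theta$, the mean height under the first is within $0.011$ of $z_a$. Under the second it is within $0.02$ of $z_{a^*}$.

The last coordinates of the two attention outputs therefore differ by at least $(0.25-0.031)/2>1/10$. The protocol has error greater than $1/20$ on one of the two inputs. This proves Lemma 6.3. ∎

### B.5 Proof of Proposition 6.5

Use the representation (12) with $b=\beta/(2d)$, heights $\{0,1\}$, and columns on a grid of spacing $\sqrt{K/b}$ in $[0,1]^{d-1}$. Choose $K=K(d)$ so that $\sum_{x'\ne y}e^{-b|x'-y|^2/2}\le1/3$ for every column $y$. There are $\Theta(\beta^{(d-1)/2})$ columns, with constants depending only on $d$.

Suppose that $kw+1$ is smaller than the number of columns. Then $N_0$ is bounded in terms of $d$ and $\beta$. For large $n$, Lemma 6.2 gives a protocol with error at most $1/20$.

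Run it on $\omega\equiv1$. Some nonzero perturbation of the form $(2z_x-1)\sigma(x')$ is annihilated by all $kw+1$ measurements. Normalize it so that $\max|\sigma|=\sigma(y)=1$ for some column $y$.

The inputs $1\pm(2z_x-1)\sigma(x')$ produce the same answers. At the query with column $y$ and $t=0$, their mean heights differ by at least $(1-\frac13)/(1+\frac13)=\frac12$. Their attention outputs thus differ by at least $1/4$, a contradiction. ∎
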